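\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{fact}[theo]{Fact}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Diagonals and lower limits]{Diagonals of subdifferentials and lower limits
of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 49J52, 58E05, 03D35}
\keywords{Maximal monotone operator, representative function, subdifferential,
epi-convergence, critical set, undecidability}

\begin{abstract}
According to Garc\'{\i}a and Lassonde, in a reflexive space, if maximal monotone
operators are the diagonals of the subdifferentials of Mosco-convergent convex
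functions, then their lower limit is again such a diagonal. We show that this fails for
epi-convergence in every infinite-dimensional Banach space, and that every Banach space
of dimension at least two carries a lower limit which is the diagonal of no convex
function. The obstruction is topological: in $\R^n$, $n\ge6$, no algorithm decides whether
a compact polyhedral lower limit is a diagonal. For bounded lower limits on a separable
Hilbert space, we find its exact size. They are all diagonals if the dimension is one or
infinite. In the other dimensions, they become diagonals after countably many points are
added, and finitely many points may not suffice.
\end{abstract}

\maketitle

\section{Introduction}
Throughout, $X$ is a nonzero real Banach space with dual $X^*$, and operators from $X$ to
$X^*$ are identified with their graphs. In particular, an operator is \textit{bounded} if
its graph is. For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X^*$, we put
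$$
q(z):=\langle x,x^*\rangle,\qquad z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle .
$$
The set of proper, convex, norm lower semicontinuous functions on $X\times X^*$ is written
$\Gamma(X\times X^*)$. An operator $T$ is
\smallbreak
$\bullet$ \textit{monotone} if $q(z-w)\ge0$ for all $z,w\in T$,
\smallbreak
$\bullet$ \textit{maximal monotone} if, in addition, it has no proper monotone extension,
\smallbreak
$\bullet$ \textit{representable} if $T=L(f):=\{z: f(z)=q(z)\}$ for some
$f\in\Gamma(X\times X^*)$ with $f\ge q$, called a \textit{representative function} of $T$,
\smallbreak
$\bullet$ a \textit{diagonal} if, for some $h\in\Gamma(X\times X^*)$,
$$
T=T_h:=\{(x,x^*) : (x^*,x)\in\partial h(x,x^*)\}.
$$
Thus $z\in T_h$ means that $h(w)\ge h(z)+z\cdot(w-z)$ for all $w$. In terms of $G:=h-q$,
\begin{equation}\label{diag}
z\in T_h\iff G(w)\ge G(z)-q(w-z)\ \mbox{ for all } w,
\end{equation}
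while the convexity of $h$ reads, for $0<s<1$,
\begin{equation}\label{cvx}
G((1-s)z+sw)\le(1-s)G(z)+sG(w)+s(1-s)q(w-z).
\end{equation}

Diagonals go back to Fitzpatrick \cite{Fit88}, as does the convex function
$$
\varphi_T(z):=q(z)-\inf_{w\in T}q(z-w)
$$
attached to a nonempty monotone $T$. If $T$ is maximal monotone, then $\varphi_T$
represents $T$ and $T=T_{\varphi_T}$. Each $T_h$ is represented by the mean of $h$ and its
transposed conjugate. Hence
$$
\mbox{maximal monotone}\ \Longrightarrow\ \mbox{diagonal}\ \Longrightarrow\
\mbox{representable}\ \Longrightarrow\ \mbox{monotone}.
$$
If $f$ is a representative function, letting $s\to0$ in \eqref{cvx} gives
$L(f)\subset T_f$, with equality when $L(f)$ is maximal monotone. We shall need the
following test.

\begin{fact}\cite[Proposition 1\,(5)]{GMS12}\label{test}
Let $X$ be reflexive and let $T$ be nonempty and representable. If
$(\varphi_T-q)(w)\ge-q(w-z)$ for all $w$, then $z\in T$.
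\end{fact}

The \textit{lower limit} $\liminf T_n$ of a sequence of operators consists of the norm
limits of sequences $z_n\in T_n$. Below, ``a lower limit'' always means the lower limit of
a sequence of maximal monotone operators. Functions $f_n$ \textit{epi-converge} to $f$ if,
for every $z$, one has $f_n(z_n)\to f(z)$ for some $z_n\to z$, and
$\liminf f_n(z_n)\ge f(z)$ for all $z_n\to z$. They \textit{Mosco-converge} to $f$ if the
last inequality also holds whenever $z_n\to z$ weakly. Garc\'{\i}a and Lassonde obtained
the following results.

\begin{fact}\cite[Theorem 3.3]{GL12}, \cite[Theorems 2.2 and 3.1]{GL19}\label{GL}
Let $X$ be reflexive, let the operators $T_n$ be maximal monotone, and let
$f_n,f\in\Gamma(X\times X^*)$.
\smallbreak
{\rm (1)} $\liminf T_n$ is representable.
\smallbreak
{\rm (2)} If $f_n$ represents $T_n$ and $(f_n)$ epi-converges to $f$, then
$\liminf T_n=L(f)$.
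\smallbreak
{\rm (3)} If $T_n=T_{f_n}$ and $(f_n)$ Mosco-converges to $f$, then $\liminf T_n=T_f$, and
this operator is maximal monotone.
\end{fact}

Only (3) concerns diagonals. It is natural to ask whether (1) and (2) have counterparts
for them: is a lower limit always a diagonal, at least under epi-convergence? The closest
results we know are due to Garc\'{\i}a, Mart\'{\i}nez-Legaz and Simons
\cite[Section 3.1]{GMS12}. In connection with a problem of Fitzpatrick, they give
conditions for $T=T_{\varphi_T}$. In a reflexive space, for instance, this holds for a
representable $T$ whose graph, domain or range is closed and convex. Without convexity it
fails already for $T=\{(0,0),(2,2)\}\subset\R\times\R$, since $(1,1)\in T_{\varphi_T}$.
Here we allow every convex function $h$, and we prove:

(1) if $\dim X\ge2$, some lower limit is not a diagonal, and if $\dim X=\infty$, this
happens for operators $T_n=T_{f_n}$ with $(f_n)$ epi-convergent (Theorem \ref{counter});

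(2) for each $n\ge6$, it is undecidable whether a compact polyhedral lower limit on $\R^n$
is a diagonal (Theorem \ref{undec});

(3) on an infinite-dimensional separable Hilbert space, every representable $T$ such that
$\dom\varphi_T$ has an interior point is a diagonal, in particular every bounded one; in
finite dimensions, such a $T$ becomes a diagonal after at most countably many points are
added (Theorem \ref{main}).

In (3), no point has to be added on the line, and infinitely many may be needed in $\R^n$
for each $n\ge2$. The proofs rest on a correspondence, set up in the next section, between
diagonals and critical sets of functions with Lipschitz gradient. Critical sets of smooth
functions in dimensions two and three were studied by Norton and Pugh \cite{NP91} and by
Grayson and Pugh \cite{GP93}. The contrast between (2) and (3) reflects the failure of
Rolle's theorem in infinite dimensions, for which see Shkarin \cite{Shk92} and Azagra and
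Cepedello Boiso \cite{AC04}.

\section{Diagonals and critical sets}
In this section, $X=H$ is a Hilbert space, identified with its dual. We use Minty's
coordinates \cite{Min62}:
$$
[u,v]:=(u+v,u-v),\qquad q([u,v])=\|u\|^2-\|v\|^2 .
$$
A monotone operator has the form $T=\{[u,N_Tu]:u\in D(T)\}$, where $D(T)$ is the range of
$\frac12(I+T)$ and $N_T$ is nonexpansive. If $T$ is representable, then $T$ is closed, and
so is $D(T)$. By the Kirszbraun--Valentine theorem \cite{Val45}, a Lipschitz map from a
subset of $H$ into $H$ extends to $H$ with the same constant.

We write $C^{1,1}(H)$ for the differentiable functions $\Phi:H\to\R$ whose gradient is
Lipschitz on $H$, and $\Crit\Phi:=\{u:\nabla\Phi(u)=0\}$.

\begin{prop}\label{nec}
For every $h\in\Gamma(H\times H)$, there is $\Phi\in C^{1,1}(H)$ such that
$D(T_h)=\Crit\Phi$.
\end{prop}
\begin{proof}
The function $k(u,v):=h([u,v])+\|u\|^2+\|v\|^2$ is strongly convex, so its conjugate $k^*$
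is finite and has a Lipschitz gradient. We have $[u,v]\in T_h$ if and only if
$$
h([u',v'])\ge h([u,v])+2\langle u,u'-u\rangle-2\langle v,v'-v\rangle
\quad\mbox{for all }u',v'.
$$
By the sum rule, this amounts to $(4u,0)\in\partial k(u,v)$, that is, to
$(u,v)=\nabla k^*(4u,0)$. So $u\in D(T_h)$ exactly when $u$ is the first component of
$\nabla k^*(4u,0)$. Take $\Phi(u):=\frac14k^*(4u,0)-\frac12\|u\|^2$.
\end{proof}

\begin{cor}\label{rolle}
Let $2\le\dim H<\infty$. If $D(T_h)$ contains the boundary of an open ball, then it meets
that ball.
\end{cor}
\begin{proof}
Any two points of the sphere are joined by a smooth arc of critical points of $\Phi$.
Hence $\Phi$ is constant on the sphere, and it has an extremum inside.
\end{proof}

Our diagonals will all come from the next proposition. For $N:H\to H$, let
$$
Q_N(u,u'):=\|u'-u\|^2-\|Nu'-Nu\|^2 .
$$

\begin{prop}\label{suf}
Let $N,p:H\to H$ and $\Phi:H\to\R$ satisfy
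\begin{equation}\label{jet}
\Phi(u')\ge\Phi(u)+\langle p(u),u'-u\rangle-Q_N(u,u')\quad\mbox{for all }u,u'\in H.
\end{equation}
Then there is $h\in\Gamma(H\times H)$ with the following properties.
\smallbreak
{\rm (1)} If $p(u)=0$, then $[u,Nu]\in T_h$.
\smallbreak
{\rm (2)} If $[u,v]\in T_h$, then $v=Nu$ and $\Phi(u')\ge\Phi(u)-\|u'-u\|^2$ for all $u'$.
\smallbreak\noindent
In particular, if $\Phi$ is differentiable and $p=\nabla\Phi$, then
$T_h=\{[u,Nu]:u\in\Crit\Phi\}$.
\end{prop}
\begin{proof}
Let $h:=G+q$, where
$$
G([u',v']):=\sup_{u\in H}\bigl\{\Phi(u)+\langle p(u),u'-u\rangle-\|u'-u\|^2
+\|v'-Nu\|^2\bigr\}.
$$
Then $h$ is a supremum of continuous affine functions. The choice $u=u'$ and the
inequality \eqref{jet} give
$$
G([u',v'])\ge\Phi(u')+\|v'-Nu'\|^2,\qquad G([u',Nu'])=\Phi(u').
$$
So $h\in\Gamma(H\times H)$. If $p(u)=0$ and $z=[u,Nu]$, the term of index $u$ in the
supremum defining $G(w)$ equals $G(z)-q(w-z)$. By \eqref{diag}, this proves (1).

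Let $z=[u,v]\in T_h$. Applying \eqref{diag} with $w=[u,Nu]$, we get
$$
\Phi(u)\ge G(z)+\|v-Nu\|^2\ge\Phi(u)+2\|v-Nu\|^2,
$$
so $v=Nu$. Applying it with $w=[u',Nu']$, we get $\Phi(u')\ge\Phi(u)-Q_N(u,u')$, which
implies (2).
\end{proof}

Taking $N=0$ and a nonzero linear $\Phi$, we see that the empty operator is a diagonal.
The two propositions match for operators which are \textit{strongly monotone and
Lipschitz} on their domain, that is, which satisfy, for some $c\in(0,1/2]$,
$$
\langle x-y,x^*-y^*\rangle\ge c\bigl(\|x-y\|^2+\|x^*-y^*\|^2\bigr)
\quad\mbox{for all }(x,x^*),(y,y^*)\in T.
$$
Since $q$ grows quadratically along such a $T$, the function $\varphi_T$ is finite
everywhere.

\begin{theo}\label{carac}
A nonempty, strongly monotone and Lipschitz operator $T\subset H\times H$ is a diagonal if
and only if $D(T)=\Crit\Phi$ for some $\Phi\in C^{1,1}(H)$.
\end{theo}
\begin{proof}
Necessity is Proposition \ref{nec}. Conversely, $N_T$ is $\sqrt{1-2c}$-Lipschitz, so it has
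an extension $N$ to $H$ with $Q_N(u,u')\ge2c\|u'-u\|^2$. After multiplying $\Phi$ by a
positive constant, we may assume that $\nabla\Phi$ is $4c$-Lipschitz. Then \eqref{jet}
holds with $p=\nabla\Phi$, and Proposition \ref{suf} applies.
\end{proof}

\section{Lower limits that are not diagonals}
For a nonempty closed subset $D$ of a Hilbert space, let
$$
I_D:=\{(x,x):x\in D\}.
$$
This operator is strongly monotone and Lipschitz, and $D(I_D)=D$. It is also a lower
limit. Indeed, for a unit vector $e$, the map $x\mapsto x+\frac12\dist(x,D)e$ is monotone
and continuous, hence maximal monotone. The sequence alternating between this map and the
identity has as lower limit the intersection of the two graphs, which is $I_D$.

\smallbreak
\noindent{\it Example.}
In $\R^n$, $n\ge2$, let $D$ consist of the origin and of the spheres with center $2^{-k}e$
and radius $2^{-k-2}$, $k\ge1$. The corresponding open balls are pairwise disjoint and miss
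$D$. By Corollary \ref{rolle}, any diagonal containing the compact lower limit $I_D$ has
infinitely many points outside $I_D$.

\smallbreak
A single circle is enough to produce an obstruction in every Banach space.

\begin{theo}\label{counter}
Let $X$ be a Banach space with $\dim X\ge2$. There is a nonempty operator $T$, which is not
a diagonal, with the following properties.
\smallbreak
{\rm (1)} $T=\liminf T_n$ for some Lipschitz monotone maps $T_n:X\to X^*$.
\smallbreak
{\rm (2)} If $\dim X=\infty$, these maps can be chosen so that $T_n=L(f_n)=T_{f_n}$ for an
epi-convergent sequence $(f_n)$ of representative functions.
\end{theo}
\begin{proof}
Up to an isomorphism, $X=\R^2\times Y$ and $X^*=\R^2\times Y^*$. We write the points of
$X\times X^*$ as $(\xi,y;\xi^*,y^*)$, and $|\cdot|$ for the Euclidean norm. Let
$$
T:=\{(\xi,y;\xi,0):|\xi|=1,\ y\in Y\}.
$$

Suppose that $T=T_h$. Fix a unit vector $\xi$ and put $z_y:=(\xi,y;\xi,0)$. Since
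$q(z_y-z_{y'})=0$ and $q(z_y)=1$, it follows from \eqref{diag} that the finite value
$h(z_y)$ does not depend on $y$. A lower semicontinuous convex function which is finite and
constant on a line is constant on each parallel line. Therefore $h$ does not depend on its
variable in $Y$. Moreover,
$$
h(\eta,y';\eta^*,y^*)\ge h(z_0)+\langle\xi,\eta+\eta^*\rangle-2+\langle y,y^*\rangle
\quad\mbox{for all }y\in Y,
$$
so $h=+\infty$ wherever $y^*\ne0$. With $h_0(\eta,\eta^*):=h(\eta,0;\eta^*,0)$, we obtain
$$
T_h=\{(\eta,y;\eta^*,0):(\eta,\eta^*)\in T_{h_0},\ y\in Y\}.
$$
Hence $D(T_{h_0})$ is the unit circle, contrary to Corollary \ref{rolle}. So $T$ is not a
diagonal.

\smallbreak
(1) Let $e\in\R^2$ be a unit vector, and let $T_n(\xi,y)$ alternate between $(\xi,0)$ and
$(\xi+\frac12(|\xi|-1)e,0)$.

\smallbreak
(2) By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Die84}, there are unit vectors
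$e_n^*\in Y^*$ which tend to $0$ in the weak$^*$ topology. Define
$$
T_n(\xi,y):=\bigl(\xi,\ (\langle y,e_n^*\rangle+|\xi|-1)\,e_n^*\bigr).
$$
The map $A(\xi,s):=(\xi,s+|\xi|-1)$ is strongly monotone and Lipschitz on $\R^3$, so its
representative function $\varphi_A$ is finite and continuous. Put
$$
f_n(\xi,y;\xi^*,y^*):=
\begin{cases}
\varphi_A(\xi,\langle y,e_n^*\rangle;\xi^*,t)&\mbox{if }y^*=te_n^*,\ t\in\R,\\
+\infty&\mbox{if }y^*\notin\R e_n^*.
\end{cases}
$$
Then $f_n\in\Gamma(X\times X^*)$, $f_n\ge q$ and $L(f_n)=T_n$. Thus $T_n$ is monotone. As it
is Lipschitz and everywhere defined, it is maximal monotone, whence $T_n=T_{f_n}$.

Observe that if a subsequence of $(t_ne_n^*)$ converges in norm, then the scalars $t_n$ are
bounded along it, so the limit is $0$ and $t_n\to0$ along it. Also,
$\langle y_n,e_n^*\rangle\to0$ whenever $(y_n)$ converges in norm. It follows that $(f_n)$
epi-converges to
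$$
f(\xi,y;\xi^*,y^*):=
\begin{cases}
\varphi_A(\xi,0;\xi^*,0)&\mbox{if }y^*=0,\\
+\infty&\mbox{if }y^*\ne0.
\end{cases}
$$
Indeed, if $z_n\to z$, then $f_n(z_n)\to f(z)$ along any subsequence on which $f_n(z_n)$ is
finite, and $f_n(z)\to f(z)$ for every $z$. The same observations show that if
$(\xi_n,y_n)\to(\xi,y)$, then $T_n(\xi_n,y_n)$ converges in norm exactly when $|\xi|=1$, and
its limit is then $(\xi,0)$. Hence $\liminf T_n=T$.
\end{proof}

So Mosco-convergence cannot be weakened to epi-convergence in Fact \ref{GL}\,(3) in any
infinite-dimensional space, even if one gives up maximality and allows $T_f$ to be replaced
by any other diagonal.

Corollary \ref{rolle} is not the only obstruction. We now show that, in high finite
dimensions, no effective criterion can capture all of them. We use three results from
topology, where PL stands for piecewise linear.

\begin{fact}\label{topo}
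Let $n\ge6$.
\smallbreak
{\rm (1) (Novikov; see \cite{VKF74,CL06})} There is a computable sequence $(\Sigma_k)$ of
triangulated closed PL $(n-1)$-manifolds with the integral homology of $S^{n-1}$ such that
no algorithm decides, given $k$, whether $\Sigma_k$ is simply connected.
\smallbreak
{\rm (2) (Kervaire \cite{Ker69})} Every closed PL $(n-1)$-manifold with the integral homology
of $S^{n-1}$ bounds a compact contractible PL $n$-manifold.
\smallbreak
{\rm (3) (Stallings \cite{Sta62})} A contractible open smooth $n$-manifold which is simply
connected at infinity is diffeomorphic to $\R^n$.
\end{fact}

\begin{theo}\label{undec}
Let $n\ge6$. No algorithm decides, given a finite union $D\subset\R^n$ of simplices with
rational vertices, whether the lower limit $I_D$ is a diagonal.
\end{theo}
\begin{proof}
The double of the manifold in Fact \ref{topo}\,(2) is a homotopy $n$-sphere, hence a PL
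sphere by the generalized Poincar\'e theorem (see \cite{RS72}). So this manifold has a PL
embedding in $\R^n$, and a small perturbation makes the vertices rational. Thus, for each
$k$, there is a finite simplicial complex $P\subset\R^n$ with rational vertices which is a
contractible PL $n$-manifold whose boundary is PL homeomorphic to $\Sigma_k$.

Each of these properties has a finite certificate. For a PL homeomorphism, it is a pair of
isomorphic subdivisions. For the manifold property, it consists of such pairs for the links
of the vertices. For contractibility, it is a computation of the homology together with a
derivation of the triviality of $\pi_1$. So an exhaustive search finds such a $P$ from $k$.
Let $U$ be the interior of $P$, let $a\in U$ be a rational point, and let $K$ be a closed
rational cube containing $P$ in its interior. The polyhedron
$$
D:=(K\setminus U)\cup\{a\}
$$
is computable from $k$. By Theorem \ref{carac} and Fact \ref{topo}\,(1), it is enough to
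prove that $D=\Crit\Phi$ for some $\Phi\in C^{1,1}(\R^n)$ if and only if $\partial P$ is
simply connected.

\smallbreak
Assume that $\partial P$ is simply connected. Since $\partial P$ has a collar in $P$, the
contractible open set $U$ is simply connected at infinity. By Fact \ref{topo}\,(3), there is
a diffeomorphism $g:U\to\R^n$ with $g(a)=0$. For $j\ge1$, let
$\Phi_j:=\max(j-\|g\|^2,0)^3$ on $U$ and $\Phi_j:=0$ elsewhere. This is a $C^2$ function
with compact support in $U$. Choose $\varepsilon_j>0$ with
$\sum_j\varepsilon_j\|\Phi_j\|_{C^2}<\infty$, and put
$$
\Phi:=\dist(\cdot,K)^2+\sum_j\varepsilon_j\Phi_j\in C^{1,1}(\R^n).
$$
The gradient of $\Phi$ is nonzero outside $K$ and zero on $K\setminus U$. At each point of
$U$, it is a negative multiple of $\nabla\|g\|^2$. Hence $\Crit\Phi=D$.

\smallbreak
Conversely, let $\Crit\Phi=D$ with $\Phi\in C^{1,1}(\R^n)$. Then $\Phi$ is constant on the
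connected polyhedron $\partial P$, say equal to $0$, and it is not constant on $P$. An
extremum of $\Phi$ over $P$ can be attained in $U$ only at $a$. After a change of sign, we
therefore have
$$
0<\Phi<m:=\Phi(a)\quad\mbox{on the connected set }V:=U\setminus\{a\}.
$$
The map $\Phi:V\to(0,m)$ is proper, and the field $\nabla\Phi/\|\nabla\Phi\|^2$ is locally
Lipschitz on $V$. Its flow yields a homeomorphism of $V$ onto the product of a level set
with $(0,m)$, under which $\Phi$ becomes the second coordinate. So, for $0<t<m$, the
inclusions into $V$ of
$$
V_t^-:=V\cap\{\Phi<t\}\quad\mbox{and}\quad V_t^+:=V\cap\{\Phi>t\}
$$
are homotopy equivalences. For $t$ near $m$, the set $V_t^+$ lies in a punctured ball
centered at $a$ and contained in $V$. Such a ball is simply connected. Hence $V$ is simply
connected, and so is every $V_t^-$.

Take a collar $\partial P\times[0,1)$ in $P$. For small $t$, and then for small $s>0$,
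$$
\partial P\times\{s\}\subset V_t^-\subset\partial P\times(0,1).
$$
The composite inclusion is a homotopy equivalence and factors through a simply connected
space. Hence $\partial P$ is simply connected.
\end{proof}

\section{Construction of diagonals}
We turn to positive results, starting with the real line.

\begin{prop}\label{line}
Every representable operator $T\subset\R\times\R$ is a diagonal.
\end{prop}
\begin{proof}
We may assume that $T=L(f)$ is nonempty. Extend $N_T$ to a nonexpansive function $N$ which
is affine on each bounded component of $\R\setminus D(T)$ and constant on each unbounded
one. For a component $J$, let $\omega_J:=1-|N'|$ on $J$. Then $\omega_J>0$. Otherwise $J$ is
bounded, and the points $z,w\in T$ over its ends satisfy $q(z-w)=0$. By \eqref{cvx} applied
to $f-q$, the segment joining them lies in $T$, which is absurd.

Let $p:=\sum_J\omega_J\dist(\cdot,\R\setminus J)$, and let $\Phi$ be a primitive of $p$.
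Given $u,u'\in\R$, let $S$ be the segment joining them, and put
$\Omega:=\sum_J\omega_J\,{\rm length}(J\cap S)$. We have $|p-p(u)|\le\Omega$ on $S$ and
$|Nu'-Nu|\le|u'-u|-\Omega$. Therefore
$$
\Phi(u')-\Phi(u)-p(u)(u'-u)\ge-|u'-u|\,\Omega\ge-Q_N(u,u').
$$
Since $\Crit\Phi=D(T)$, Proposition \ref{suf} concludes the proof.
\end{proof}

In higher dimensions we need two preliminary results. The first one allows us to extend
$N_T$ by a constant near any point outside $D(T)$.

\begin{prop}\label{room}
Let $H$ be a Hilbert space and let $T\subset H\times H$ be nonempty and representable.
Assume that $\dom\varphi_T$ has an interior point. Then, for each $a\notin D(T)$, there are
$b\in H$ and $r\in(0,1]$ such that
$$
\|b-N_Td\|<\|u-d\|\quad\mbox{whenever } d\in D(T)\mbox{ and }\|u-a\|\le4r.
$$
\end{prop}
\begin{proof}
Let $N$ be a nonexpansive extension of $N_T$ to $H$, and put
$$
\gamma(u,v):=(\varphi_T-q)([u,v])=\sup_{d\in D(T)}\bigl(\|v-N_Td\|^2-\|u-d\|^2\bigr).
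$$
Then $\gamma(u,Nu)\le0$ for all $u$, and $\gamma(u,v)+\|u-a\|^2$ is jointly convex in
$(u,v)$.

We claim that $\gamma(a,b_1)<0$ for some $b_1$. Suppose instead that $\gamma(a,\cdot)\ge0$.
Given $u,v\in H$ and $t>0$, let $u_t:=a-t(u-a)$, so that $a=(tu+u_t)/(1+t)$. Convexity
between $(u,v)$ and $(u_t,Nu_t)$ gives
$$
0\le t\bigl(\gamma(u,v)+\|u-a\|^2\bigr)+t^2\|u-a\|^2 .
$$
Hence $\gamma(u,v)\ge-\|u-a\|^2$ for all $u,v$. Now apply \eqref{cvx} to $\varphi_T-q$, with
$z=[a,Na]$ and $w=[u,v]$. Since $\gamma(a,Na)=0$, we get
$$
-s^2\|u-a\|^2\le s\gamma(u,v)+s(1-s)q(w-z).
$$
Dividing by $s$ and letting $s\to0$, we obtain $\gamma(u,v)\ge-q(w-z)$. By Fact \ref{test},
$z\in T$, contrary to $a\notin D(T)$. The claim is proved.

Let $[u_0,v_0]$ be interior to $\dom\varphi_T$. The point $[2a-u_0,N(2a-u_0)]$ belongs to
$\dom\varphi_T$, so the midpoint of these two points, which has the form $[a,b_0]$, is
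interior. For small $s>0$ and $b:=(1-s)b_1+sb_0$, the point $[a,b]$ is interior too, and
$\gamma(a,b)<0$ by convexity of $\gamma(a,\cdot)$. As $\varphi_T$ is continuous on the
interior of its domain, $\gamma(u,b)<0$ for all $u$ near $a$.
\end{proof}

The second result is false in finite dimensions, as a point of maximal norm shows. The idea
of using a multiplication operator without eigenvalues comes from Shkarin's counterexample
to Rolle's theorem \cite{Shk92}.

\begin{prop}\label{set}
In an infinite-dimensional Hilbert space, every ball centered at the origin contains a
nonempty weakly compact convex set $C$ such that
\begin{equation}\label{out}
\max_{c'\in C}\langle c',c\rangle>\|c\|^2\quad\mbox{for every }c\in C.
\end{equation}
\end{prop}
\begin{proof}
Property \eqref{out} is preserved by dilations and linear isometries, so it is enough to
find one weakly compact convex set satisfying it in $L^2(0,1)$. Let $\beta(t):=3(1-t)^2$ and
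$$
C:=\{\sqrt t\,(g+\beta):\|g\|\le1\}.
$$
Suppose that \eqref{out} fails at $c=\sqrt t\,(g+\beta)$. Then $g$ maximizes
$\langle\,\cdot\,,t(g+\beta)\rangle$ over the unit ball. Since $\|\beta\|^2=9/5>1$, the vector
$t(g+\beta)$ is nonzero. Hence $\|g\|=1$ and $t(g+\beta)=\mu g$ for some $\mu>0$, that is,
$$
g(t)=\frac{3t(1-t)^2}{\mu-t}.
$$
If $\mu<1$, this function is not square integrable. If $\mu\ge1$, then
$0\le g(t)\le3t(1-t)\le3/4$, so $\|g\|<1$. Both cases are impossible.
\end{proof}

\begin{theo}\label{main}
Let $H$ be a separable Hilbert space and let $T\subset H\times H$ be nonempty and
representable. Assume that $\dom\varphi_T$ has an interior point, as is the case when $T$ is
bounded, or strongly monotone and Lipschitz.
\smallbreak
{\rm (1)} If $\dim H=\infty$, then $T$ is a diagonal.
\smallbreak
{\rm (2)} If $\dim H<\infty$, there is a diagonal $T_h\supset T$ such that $T_h\setminus T$ is
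at most countable and has no accumulation point outside $T$.
\end{theo}
\begin{proof}
Let $D:=D(T)$ and $W:=H\setminus D$. If $W$ is empty, then $T$ is maximal monotone, hence a
diagonal. Assume that $W$ is nonempty. We construct $N$, $\Phi$ and $p$ as in Proposition
\ref{suf}.

\smallbreak
\textit{Step 1: the map $N$.}
By Proposition \ref{room} and separability, there are triples $(a_j,b_j,r_j)$, $j\ge1$, as in
that proposition, such that the open balls $B(a_j,r_j)$ cover $W$. The closed ball with
center $a_j$ and radius $4r_j$ misses $D$. The map equal to $N_T$ on $D$ and to $b_j$ on this
ball is nonexpansive; let $N_j$ be a nonexpansive extension of it to $H$. The maps $N_j$ agree
on $D$, so $N:=\sum_j2^{-j}N_j$ is well defined, nonexpansive, and extends $N_T$. By
convexity of $\|\cdot\|^2$,
\begin{equation}\label{avg}
Q_N\ge\sum_i2^{-i}Q_{N_i}\ge2^{-j}Q_{N_j}\quad\mbox{for every }j.
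\end{equation}

\smallbreak
\textit{Step 2: the function $\Phi$.}
If $\dim H<\infty$, let $C_j:=\{0\}$. If $\dim H=\infty$, take mutually orthogonal closed
infinite-dimensional subspaces $E_j$ of $H$, and use Proposition \ref{set} to choose
nonempty weakly compact convex sets
$$
C_j\subset E_j\cap\{a_1,\dots,a_j\}^\perp
$$
which satisfy \eqref{out} and whose elements have norm at most $r_j/2$. In both cases, put
$$
\psi_j(u):=2r_j^2-\|u-a_j\|^2+2\max_{c\in C_j}\langle c,u-a_j\rangle,
\qquad
\Phi:=\sup_j2^{-j-2}\max(\psi_j,0).
$$
Let $C_j(u)$ be the set of those $c\in C_j$ which attain the maximum in $\psi_j(u)$. With
$t=\|u-a_j\|$, we have
\begin{equation}\label{size}
(2r_j+t)(r_j-t)\le\psi_j(u)\le(2r_j-t)(r_j+t)\le3r_j^2 .
\end{equation}
So $\Phi=0$ on $D$ and $\Phi>0$ on $W$. Moreover, the $j$-th term in the supremum is
continuous and at most $2^{-j}$. Hence, for $u\in W$, the set
$$
J(u):=\{j:\Phi(u)=2^{-j-2}\psi_j(u)\}
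$$
is nonempty and finite, and $J(u')\subset J(u)$ for all $u'$ near $u$.

\smallbreak
\textit{Step 3: the inequality \eqref{jet}.}
For $u\in D$, it holds with $p(u):=0$, because $\Phi\ge0$ and $Q_N\ge0$. For $u\in W$, choose
$j\in J(u)$ and $c\in C_j(u)$, and put $r:=r_j$ and $\pi:=2(a_j+c-u)$. By \eqref{size},
$\|u-a_j\|<2r$. So $\|\pi\|\le5r$, and $N_j$ is constant on the closed ball with center $u$
and radius $2r$. We claim that, for every $e\in H$,
\begin{equation}\label{cap}
\max(\psi_j(u+e),0)\ge\psi_j(u)+\langle\pi,e\rangle-4Q_{N_j}(u,u+e).
\end{equation}
If $\|e\|\le2r$, then $Q_{N_j}(u,u+e)=\|e\|^2$, and \eqref{cap} follows from
$$
\psi_j(u+e)\ge\psi_j(u)+\langle\pi,e\rangle-\|e\|^2 .
$$
If $\|e\|>2r$, then $\|N_j(u+e)-N_ju\|\le\|e\|-2r$, so
$$
Q_{N_j}(u,u+e)\ge4r\|e\|-4r^2\ge2r\|e\|.
$$
Since $\psi_j(u)+\langle\pi,e\rangle\le3r^2+5r\|e\|\le8r\|e\|$, the right-hand side of
\eqref{cap} is then nonpositive. This proves the claim. Multiplying \eqref{cap} by
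$2^{-j-2}$ and using \eqref{avg}, we obtain \eqref{jet} with $p(u):=2^{-j-2}\pi$.

\smallbreak
\textit{Step 4: the points of $T_h\setminus T$.}
Let $h$ be given by Proposition \ref{suf}. Then $T\subset T_h$, and a point of
$T_h\setminus T$ has the form $[u,Nu]$, where $u\in W$ and
$\Phi\ge\Phi(u)-\|\cdot-u\|^2$. Near such a $u$, the function $\Phi$ is the maximum of the
functions $2^{-j-2}\psi_j$, $j\in J(u)$. So its directional derivative at $u$ is the support
function of the weakly compact convex set
$$
\conv\bigcup_{j\in J(u)}2^{-j-1}\bigl(a_j+C_j(u)-u\bigr).
$$
This derivative is nonnegative in every direction, so the set contains $0$. After
normalizing the coefficients, we get
\begin{equation}\label{bary}
u=\sum_{j\in J(u)}\lambda_j(a_j+c_j),\qquad
\lambda_j\ge0,\quad\sum_{j\in J(u)}\lambda_j=1,\quad c_j\in C_j(u).
\end{equation}

\smallbreak
(1) Let $k$ be the largest index with $\lambda_k>0$. The set $C_k$ is orthogonal to
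$a_1,\dots,a_k$ and to every $C_j$ with $j\ne k$. By \eqref{bary},
$$
\langle c,u-a_k\rangle=\lambda_k\langle c,c_k\rangle\quad\mbox{for all }c\in C_k .
$$
As $c_k\in C_k(u)$, the left-hand side is maximal at $c=c_k$. This contradicts \eqref{out}.
Hence $T_h=T$.

\smallbreak
(2) Here \eqref{bary} says that $u$ is the unique maximizer of the strictly concave quadratic
function $\sum_j\lambda_j\psi_j$. So, for every $u'\ne u$, some $j\in J(u)$ satisfies
$2^{-j-2}\psi_j(u')<2^{-j-2}\psi_j(u)=\Phi(u)$. In other words, $u$ is the unique maximizer
of $\min_{j\in J(u)}2^{-j-2}\psi_j$. Thus $u$ is determined by the finite set $J(u)$, and
there are at most countably many such points. By the end of Step 2, each point of $W$ has a
neighborhood containing only finitely many of them. Since $N$ is continuous, all accumulation
points of $T_h\setminus T$ lie in $T$.
\end{proof}

By Theorem \ref{counter}, the assumption on $\dom\varphi_T$ cannot be removed from (1). By
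the Example of Section 3, ``countable'' cannot be replaced by ``finite'' in (2) when
$\dim H\ge2$. We do not know whether (1) extends to other reflexive spaces. Together with
Fact \ref{GL}\,(1) and Proposition \ref{line}, these results give:

\begin{theo}
Let $H$ be a nonzero separable Hilbert space.
\smallbreak
{\rm (1)} All lower limits on $H$ are diagonals if and only if $\dim H=1$.
\smallbreak
{\rm (2)} All bounded lower limits on $H$ are diagonals if and only if $\dim H=1$ or
$\dim H=\infty$.
\smallbreak\noindent
Both statements remain true with ``representable operators'' in place of ``lower limits''.
\end{theo}

We end with a consequence for critical sets. Given an open subset $U$ of $\ell_2$, Azagra and
Cepedello Boiso \cite[Theorem 1.5]{AC04} construct a continuous function with support
$\overline U$ which is $C^\infty$ and free of critical points in $U$; see \cite{GB19} for a
version which is $C^1$ on the whole space. They first confine the critical points to affine
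spans of centers of balls, much as in \eqref{bary}, and then remove them by a deleting
diffeomorphism. Using the sets $C_j$ instead, we lose higher smoothness but obtain a global
Lipschitz bound on the gradient.

\begin{cor}
Every closed subset $D$ of an infinite-dimensional separable Hilbert space is the critical
set of a function with Lipschitz gradient.
\end{cor}
\begin{proof}
If $D$ is empty, take a nonzero linear functional. Otherwise, the lower limit $I_D$ is
representable, strongly monotone and Lipschitz. It is a diagonal by Theorem \ref{main}, and
Proposition \ref{nec} applies.
\end{proof}

\end{document}
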